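\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lb}{\lambda}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rng}{rng}
\DeclareMathOperator{\tr}{tr}

\title{Structured Experts with Lower-Bounded Loss Feedback:\\ Full-Information and Bandit Regret Add Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the feedback model of Gofer and Gilboa, the learner observes its own loss and, after acting, a lower bound on the loss of every expert. Their regret bound has a full-information term, a bandit term, and a hybrid term that is dominated by the other two. We ask whether a hybrid term can become necessary once the losses have structure. We show that for convex classes of loss vectors it cannot. If the lower bounds have slack at most $\sigma$, then for every nondegenerate convex class the minimax regret equals, up to one logarithmic factor, the full-information regret plus the bandit regret inside a fixed, known box of width $\sigma$. For Lipschitz convex losses in $d$ dimensions we obtain the sharper bound $O(\sqrt T)+\widetilde O(\sigma d^{3/2}\sqrt T)$, whose first term drops to $O(d\log(dT))$ for exp-concave losses. Thus, lower bounds accurate to about $d^{-3/2}$ already give the dimension-free regret of gradient descent. If the class is not convex, the decomposition can fail by a polynomial factor.
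\end{abstract}

\section{Introduction}
In the best expert problem, a learner chooses one of $N\ge2$ experts on each of $T$ rounds. On round $t$ it draws an expert $I_t$, while an adversary sets a loss vector $l_t\in\RR^N$. The \textit{regret} is $R_T=\sum_t l_{I_t,t}-\min_i\sum_t l_{i,t}$. With \textit{full information} the learner then sees $l_t$, and with \textit{bandit} feedback it sees only $l_{I_t,t}$.

\citet{GG} introduced a model that contains both. After its choice, the learner sees $l_{I_t,t}$ together with a vector of lower bounds $\lb_t\le l_t$. The difference $s_t=l_t-\lb_t$ is the \textit{slack}. Writing $\rng(x)=\max_ix_i-\min_ix_i$, their algorithm Exp3.LB has expected regret at most $\sqrt{\mathcal Q\log N}$, given a bound
$$\mathcal Q\ \ge\ \frac12\sum_t\rng(\lb_t)^2+2\sum_t\|s_t\|^2+4\sum_t\max_i\{s_{i,t}\}\cdot\rng(\lb_t)\;.$$
They call these the full-information, bandit, and hybrid terms. For bounded losses and slacks of at most $\sigma$, the three contribute $\sqrt{T\log N}$, $\sigma\sqrt{NT\log N}$, and $\sqrt{\sigma T\log N}$. The third is below the geometric mean of the first two, so it can be discarded.

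This cancellation depends on the rates for unstructured losses. Consider stock trading, which motivated the model: market prices give a lower bound on the loss, and the price impact of a trade is the slack. If the actions are portfolios and the losses are exp-concave, the full-information regret is logarithmic in $T$. For $\sigma=T^{-1/2}$, a bandit term of order $\sigma\sqrt T$ is also negligible, but a hybrid term $\sqrt{\sigma T}$ would be $T^{1/4}$. We therefore ask: \emph{can the two kinds of feedback ever cost more together than they cost separately?}

\subsection{A Structured Model}
A \textit{loss class} is a closed set $\cF\subseteq\RR^N$ that contains $0$, is invariant under adding multiples of $\one=(1,\dots,1)$, and satisfies $\rng(f)\le1$ for all $f\in\cF$. Except in Proposition~\ref{prop:nonconvex}, we assume that $\cF$ is a convex set. Linear, convex, exp-concave, submodular, and Lipschitz functions on a finite set of actions all give convex classes. A \textit{window} of width $w$ is a set
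$$W(\lb,w)=\{f\in\cF:\lb\le f\le\lb+w\one\}\;.$$

The learner knows $\cF$, $T$, and a slack bound $0<\sigma\le1$. On each round the adversary picks any $\lb_t\in\RR^N$ and any $l_t\in W(\lb_t,\sigma)$. We compare three minimax expected regrets, all against oblivious adversaries:
\begin{itemize}
\item $V_T(\sigma)$, for this game with lower-bounded loss feedback;
\item $F_T$, for losses in $\cF$ with full information;
\item $B_T(\sigma)$, for bandit feedback when all losses lie in a single window of width $\sigma$ that is announced before the game (we take the supremum over windows).
\end{itemize}
The adversary may choose $\lb_t=l_t$, or keep $\lb_t$ constant, so $V_T(\sigma)\ge\max\{F_T,B_T(\sigma)\}$.

\subsection{Summary of Results}
Our main result is that this trivial lower bound is nearly tight. For every convex loss class,
\begin{equation}\label{eq:main}
V_T(\sigma)=O\Big(\big(F_T+B_T(\sigma)+1+\sigma\sqrt T\big)\log(NT)\Big)\;.
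\end{equation}
The terms $1+\sigma\sqrt T$ are absorbed by $F_T+B_T(\sigma)$ when $\cF$ is \textit{nondegenerate}, meaning that it contains two vectors for which no single expert is nearly optimal (Proposition~\ref{prop:nondeg}). The upper bound also holds against adaptive adversaries. Convexity cannot be dropped: we give a non-convex class with $F_T+B_T(\sigma)=\widetilde O(T^{2/3})$ and $V_T(\sigma)=\Omega(T)$.

For convex losses in $\RR^d$, the factor $\log N$ in \eqref{eq:main} would cost a factor of $d$. A finer analysis gives expected regret
$$O(\sqrt T)+\widetilde O(\sigma d^{3/2}\sqrt T)\qquad\text{and}\qquad O\big(\tfrac d\alpha\log(2dT)\big)+\widetilde O(\sigma d^{3/2}\sqrt T)$$
for Lipschitz convex losses and for Lipschitz $\alpha$-exp-concave losses, respectively. The first terms are the full-information rates of \citet{Z03} and \citet{HAK}. The second is $\sigma$ times the best known bandit rate, due to \citet{BJLR}. Earlier results, applied by either trusting or ignoring the lower bounds, give $\min\{O(\sqrt T+\sigma T),\widetilde O(d^{3/2}\sqrt T)\}$ in the Lipschitz case. For $\sigma=d^{-3/2}$ and $T\ge d^6$ we improve on this by a factor of $d^{3/2}$, up to logarithms.

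One cannot simply run a full-information algorithm on $\lb_t$ and a bandit algorithm on $s_t$. The two may ask for different actions, and the slack does not inherit the structure of $\cF$. For instance, a difference of convex functions need not be convex. Our proof instead \textit{reweights} every hypothesis about the current round, so that all hypotheses agree on the distribution of $\lb_t$. Their mean losses then lie in one window, where the bandit guarantee applies. A \textit{reflection} argument charges the reweighting to the full-information regret.

\subsection{Related Work}
\citet{CBS} study bandits in which an interval around each loss is shown \textit{before} the choice. Predictors that are available before the choice are also used by \citet{RS13} and \citet{Ito20} for linear bandits, and by \citet{WLA} for contextual bandits. Section~\ref{sec:variants} determines the price of receiving such intervals late. \citet{Hel20} let the learner see an inexact model of the whole loss function after acting, and their regret bounds pay for the cumulative bias of the model.

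Our algorithm is a form of exploration by optimization \citep{LS20,LG21}, and its analysis in Lemma~\ref{lem:feasible} and Theorem~\ref{thm:main} follows the high-probability version of \citet{FRSS}. That work bounds the regret in a general feedback model by its decision-estimation coefficient \citep{FKQR}. It does not relate the coefficient of a combined model to the regrets of its parts, which is our contribution. Lemma~\ref{lem:design} adapts the change-of-measure and multi-scale arguments of \citet{FGH}.

Section~\ref{sec:special} uses minimax duality and the information-theoretic analysis of \citet{RVR}, in the manner of \citet{BDKP}. It requires an exploration lemma for ordinary convex bandits, at the level of the $d^{3/2}\sqrt T$ bound of \citet{BJLR}. We claim no novelty for that lemma, and prove the form we need in the appendix.

\subsection{Outline}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} proves \eqref{eq:main}. Section~\ref{sec:special} treats convex and exp-concave losses. Sections~\ref{sec:variants}, \ref{sec:lower}, and \ref{sec:hp} contain model variants, lower bounds, and high-probability bounds, and Section~\ref{sec:conclusion} lists what remains open.

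\section{Miscellaneous Notation}\label{sec:notation}
We write $\Delta_N$ for the probability simplex, and $C,c$ for positive universal constants that may change between occurrences. For $f\in\RR^N$ and $q\in\Delta_N$, let
$$r(f,q)=q\cdot f-\min_if_i\;,\qquad \|f\|_q^2=\sum_jq_jf_j^2\;,$$
and write $r(f,j)$ when $q$ is concentrated on $j$.

The Hellinger distance is given by $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2=1-\int\sqrt{dP\,dQ}$. It is a metric, does not increase under taking marginals, and satisfies $\mathrm{TV}\le\sqrt2\,h$ and $2h^2\le\mathrm{KL}$. We use two further facts.
\begin{itemize}
\item[(H1)] Run one learner under two hypotheses. If the squared distances between the laws of its successive observations sum to at most $b$ along every path, then the two transcripts have $h^2\le b$. This follows by backward induction on $1-h^2$, since $(1-u)(1-(b-u))\ge1-b$ for $0\le u\le b$.
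\item[(H2)] Let $\xi$ have density $\frac4w\sin^2(2\pi x/w)$ on $[0,w/2]$. Then $h^2(\xi,\xi+a)\le20a^2/w^2$, because the square root of the density has a derivative of squared $L_2$ norm $4\pi^2/w^2$.
\end{itemize}

\section{Structured Experts with Lower Bounds}\label{sec:main}
We first make the feedback finite. Subtract $\min_i\lb_{i,t}$ from all losses and lower bounds, which leaves the regret unchanged, and round the lower bounds down to multiples of $\sigma$. We may then assume that $l_t\in W(\lb_t,2\sigma)$, where $\lb_t$ belongs to the finite set
$$\Lambda=\{\lb\in(\sigma\mathbb Z\cap[0,2])^N:W(\lb,2\sigma)\ne\emptyset\}\;.$$
The learner also replaces the observed loss by a random bit $z_t$ with mean $(l_{I_t,t}-\lb_{I_t,t})/(2\sigma)$.

The algorithm keeps weights $p\in\Delta_N$. On each round it looks for a sampling distribution $q$, and for new weights $p^{\lb,j,z}$ for each possible observation, such that
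\begin{equation}\label{eq:cond}
q\cdot l-l_i+\gamma\Big(\E_{j,z}\sqrt{p_i/p_i^{\lb,j,z}}-1\Big)\le2\varepsilon\qquad\text{for all } i,\ \lb\in\Lambda,\ l\in W(\lb,2\sigma)\;.
\end{equation}
Here $j\sim q$, and $z$ is a bit with mean $(l_j-\lb_j)/(2\sigma)$.

\begin{algorithm}[ht]
\textbf{Parameters:} $\gamma,\varepsilon>0$. Initially $p_1$ is uniform.\\
For each round $t=1,\dots,T$
\begin{enumerate}
\item Find strictly positive $q_t\in\Delta_N$ and $p^{\lb,j,z}\in\Delta_N$ that satisfy \eqref{eq:cond} for $p=p_t$.
\item Play $I_t\sim q_t$, and obtain $\lb_t$ and $z_t$.
\item Set $p_{t+1}=p^{\lb_t,I_t,z_t}$.
\end{enumerate}
\caption{ExO.LB}
\end{algorithm}

The main task is to show that step 1 is feasible. A \textit{model} $M=(\mu,(l^\lb)_{\lb\in\Lambda})$ consists of a distribution $\mu$ on $\Lambda$ and vectors $l^\lb\in W(\lb,2\sigma)$. Together with $q$ it defines a law $P_{M,q}$ of the observation $(\lb,j,z)$: draw $\lb\sim\mu$ and $j\sim q$, and generate $z$ from $l^\lb$. We write $h_q(M,\bar M)=h(P_{M,q},P_{\bar M,q})$.

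The \textit{$p$-mixture} of models $M_i$ is the model $\bar M$ with
$$\bar\mu=\sum_ip_i\mu_i\;,\qquad \bar l^\lb=\sum_i\frac{p_i\mu_i(\lb)}{\bar\mu(\lb)}\,l_i^\lb\;.$$
It is a model by convexity, and $P_{\bar M,q}=\sum_ip_iP_{M_i,q}$. Quantities conditioned on null events are chosen arbitrarily.

For any two models $M$ and $\bar M$, define
\begin{equation}\label{eq:means}
f=\sum_\lb\mu(\lb)l^\lb\;,\qquad \bar f=\sum_\lb\bar\mu(\lb)\bar l^\lb\;,\qquad f'=\sum_\lb\bar\mu(\lb)l^\lb\;.
\end{equation}
The vector $f'$ combines the losses of $M$ with the distribution of lower bounds of $\bar M$.

\begin{lemma}[reweighting]\label{lem:reweight}
Both $f'$ and $\bar f$ lie in $W(\bar\lb,2\sigma)$, where $\bar\lb=\sum_\lb\bar\mu(\lb)\lb$. For every $q\in\Delta_N$,
$$h(\mu,\bar\mu)\le h_q(M,\bar M)\qquad\text{and}\qquad\|f'-\bar f\|_q^2\le32\sigma^2h_q^2(M,\bar M)\;.$$
\end{lemma}
\begin{proof}
The first claim follows from the convexity of $\cF$, and the second by taking marginals. Let $M'=(\bar\mu,(l^\lb))$. Then $h_q(M',M)=h(\bar\mu,\mu)$, so $h_q(M',\bar M)\le2h_q(M,\bar M)$ by the triangle inequality. Given $(\lb,j)$, the laws of $z$ under $M'$ and $\bar M$ have total variation distance $|l_j^\lb-\bar l_j^\lb|/(2\sigma)$. By Jensen's inequality,
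$$\|f'-\bar f\|_q^2\le\sum_{\lb,j}\bar\mu(\lb)q_j(l_j^\lb-\bar l_j^\lb)^2\le8\sigma^2h_q^2(M',\bar M)\le32\sigma^2h_q^2(M,\bar M)\;.\qedhere$$
\end{proof}

We next compare $f$ with $f'$. The direct estimate loses a term of order $h(\mu,\bar\mu)$, which would lead to $\sqrt{T\log N}$ regret even when $F_T$ is logarithmic. We avoid this by reflecting $\mu$ through $\bar\mu$.

\begin{lemma}[reflection]\label{lem:reflect}
Let $h=h(\mu,\bar\mu)$. There are distributions $\mu^\pm$ on $\Lambda$ such that, with $f^\pm=\sum_\lb\mu^\pm(\lb)l^\lb$ and $J=\min_j\{r(f^+,j)+r(f^-,j)\}$, the following hold:
\begin{enumerate}
\item[(i)] $\chi:=\sum_\lb\frac{(\mu^+(\lb)-\mu^-(\lb))^2}{\mu^+(\lb)+\mu^-(\lb)}\le24h^2$, where $0/0=0$.
\item[(ii)] $r(f,q)\le2r(f',q)+J+8h^2$ for every $q\in\Delta_N$.
\item[(iii)] $J\le4F_T(1/T+96h^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e=\sum_\lb(\mu-2\bar\mu)_+$. Since $a^2-2b^2\le2(a-b)^2$, we have $e\le4h^2$. Since also $e\le\sum_\lb(\bar\mu-\mu)_+$, there is a $\theta\in[0,1]$ for which
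$$\mu^+=\min\{\mu,2\bar\mu\}+\theta(\bar\mu-\mu)_+$$
is a distribution. Pointwise, $\mu^+$ lies between $\mu$ and $\bar\mu$ and is at most $2\bar\mu$. Moreover, $\|\mu-\mu^+\|_1=2e$. Let $\mu^-=2\bar\mu-\mu^+$.

(i) We have
$$\chi=2\sum_\lb\frac{(\mu^+-\bar\mu)^2}{\bar\mu}\le2(1+\sqrt2)^2\sum_\lb\big(\sqrt{\mu^+}-\sqrt{\bar\mu}\big)^2\le24h^2\;.$$

(ii) Since $f^++f^-=2f'$, we have $J=2\min f'-\min f^+-\min f^-$. Therefore
$$r(f^+,q)\le r(f^+,q)+r(f^-,q)=2r(f',q)+J\;.$$
In addition, $r(f,q)\le r(f^+,q)+2e$, because $|q\cdot l^\lb-l_i^\lb|\le1$ for all $i$ and $\lb$.

(iii) Let $n=\min\{T,\lceil1/(96h^2)\rceil\}$, with $n=T$ if $h=0$. Consider two full-information adversaries that play $l^\lb$ for $n$ rounds, with $\lb$ drawn independently from $\mu^+$ or from $\mu^-$, and play $0$ afterwards. We have $h^2(\mu^+,\mu^-)\le\chi/2\le12h^2$. By (H1), for $t\le n$ the two laws of $I_t$ have squared Hellinger distance at most $1/8$, and hence total variation distance at most $1/2$. The two expected regrets therefore sum to at least $nJ/2$, which gives $J\le4F_T/n$.
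\end{proof}

Inside one window, a bandit algorithm can be converted into a sampling distribution for a single round.

\begin{lemma}\label{lem:design}
Let $w>0$, $n\ge1$, and $\beta=B_n(w)/n+w/\sqrt n$. For every $\lb\in\RR^N$ and $\bar f\in W(\lb,2w)$ there is a $q\in\Delta_N$ such that all $g\in W(\lb,2w)$ satisfy
$$r(g,q)\le C\beta\Big(\log(2n)+\frac n{w^2}\|g-\bar f\|_q^2\Big)\;.$$
\end{lemma}
\begin{proof}
Fix $0<\theta\le1/4$, and let $\xi_t$ be independent copies of the noise in (H2). For $g\in W(\lb,2w)$, the losses $\theta g+\xi_t\one$ lie in $W(\theta\lb,w)$. Take an $n$-round bandit algorithm for this window with expected regret at most $n\beta$. Let $q_\theta$ be its expected empirical distribution of actions when $g=\bar f$. Then
\begin{equation}\label{eq:cost}
r(\bar f,q_\theta)\le\beta/\theta\;.
\end{equation}
Now fix any $g$, and let $G=\min\bar f-\min g$. We claim that
\begin{equation}\label{eq:detect}
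G>3\beta/\theta\quad\Longrightarrow\quad\|g-\bar f\|_{q_\theta}^2>\frac{w^2}{2560\,n\theta^2}\;.
\end{equation}
Suppose not, and let $D=20\theta^2w^{-2}\sum_t(g_{I_t}-\bar f_{I_t})^2$. Under $\bar f$ we have $\E D\le1/128$, so the event $E=\{D\le1/32\}$ has probability at least $3/4$. Stop the game, before the observation is made, as soon as a chosen action takes the running value of $D$ above $1/32$. By (H1) and (H2), the stopped transcripts under $\bar f$ and $g$ have total variation distance at most $1/4$. As $E$ is the event that the game is never stopped, it has probability at least $1/2$ under $g$.

On $E$, the Cauchy--Schwarz inequality gives $\theta\sum_t|g_{I_t}-\bar f_{I_t}|\le w\sqrt n\le n\beta$. Thus, under $g$, the regret on $E$ is at least $n\theta G-n\beta>2n\beta$. The regret is never negative, so its mean exceeds $n\beta$. This contradiction proves \eqref{eq:detect}.

Let $q$ give weight $2^{-k}$ to $q_{2^{-k}}$ for $2\le k\le2+\lceil\log_2n\rceil$, and the remaining weight to a minimizer of $\bar f$. By \eqref{eq:cost}, $r(\bar f,q)\le C\beta\log(2n)$. Let $v=n\|g-\bar f\|_q^2/w^2$. If $G>12\beta$, then since $G\le2w\le2\beta\sqrt n$, one of our values of $k$ satisfies $3\beta2^k<G\le6\beta2^k$. For this $k$, \eqref{eq:detect} gives $v\ge2^k/2560$. So in all cases $G\le12\beta+C\beta v$. Finally,
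$$r(g,q)=r(\bar f,q)+G+q\cdot(g-\bar f)\;,$$
and the last term is at most $w\sqrt{v/n}\le\beta(1+v)$.
\end{proof}

We now set the parameters. Choose any $w\in[\sigma,1]$, the main case being $w=\sigma$, and let
\begin{equation}\label{eq:params}
n=\lceil Tw^2/\sigma^2\rceil\;,\qquad\gamma=C_0(F_T+1+T\beta)\;,\qquad\varepsilon=\gamma\log(2n)/T\;,
\end{equation}
where $\beta$ is as in Lemma~\ref{lem:design} and $C_0$ is a large enough universal constant.

\begin{lemma}\label{lem:feasible}
With these parameters, step 1 of ExO.LB is feasible for every strictly positive $p$.
\end{lemma}
\begin{proof}
Given a model $\bar M$, take $q$ from Lemma~\ref{lem:design} for $\bar f$ and the window $W(\bar\lb,2w)$. By Lemma~\ref{lem:reweight}, for every model $M$ we may apply Lemma~\ref{lem:design} to $g=f'$. Since $n\sigma^2/w^2\le2T$, this gives $r(f',q)\le C\beta(\log(2n)+Th_q^2(M,\bar M))$. Lemma~\ref{lem:reflect} then yields
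\begin{equation}\label{eq:dec}
r(f,q)\le\varepsilon+\gamma h_q^2(M,\bar M)\qquad\text{for every model }M\;.
\end{equation}

Let $\Psi$ be the left-hand side of \eqref{eq:cond}. Use the positive variables $q$ and $v^{\lb,j,z}=q_jp^{\lb,j,z}$, which range over a convex set. Since $q_j(p_i^{\lb,j,z})^{-1/2}=q_j^{3/2}(v_i^{\lb,j,z})^{-1/2}$, the function $\Psi$ is convex in these variables. It is continuous, and the triples $(i,\lb,l)$ form a compact set. By Sion's minimax theorem, it suffices to show that $\inf\E_\nu\Psi\le\varepsilon$ for each distribution $\nu$ on triples.

Let $M_i$ be the model formed by the law of $\lb$ given $i$ and the means of $l$ given $(i,\lb)$, and let $f_i$ be its mean loss vector. Let $\bar M$ be the $p$-mixture of these models, and take $q$ from \eqref{eq:dec}. Let $p^{\lb,j,z}$ be the posterior of $i$ after observing $(\lb,z)$ on action $j$, under the prior $p$ and the models $M_i$. Under $M_i$, the mean of $(p_i/p_i^{\lb,j,z})^{1/2}$ is exactly $1-h_q^2(M_i,\bar M)$. Since $\Psi$ is affine in $l$,
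$$\E_\nu\Psi\le\sum_i\nu(i)\big(r(f_i,q)-\gamma h_q^2(M_i,\bar M)\big)\le\varepsilon\;.$$
Mixing $q$ and the posteriors with a vanishing amount of the uniform distribution makes them strictly positive and preserves this value in the limit.
\end{proof}

\begin{theorem}\label{thm:main}
For every convex loss class and every adaptive adversary, ExO.LB with the parameters \eqref{eq:params} satisfies $\E R_T\le2\gamma\log(2nN)$. In particular, for $w=\sigma$,
$$\E R_T\le C\big(F_T+B_T(\sigma)+1+\sigma\sqrt T\big)\log(NT)\;.$$
\end{theorem}
\begin{proof}
Let $a_{i,t}=(q_t\cdot l_t-l_{i,t}-2\varepsilon)/\gamma$. Given the past and the adversary's current choice, \eqref{eq:cond} bounds the mean of $\sqrt{p_{i,t}/p_{i,t+1}}$ by $1-a_{i,t}\le e^{-a_{i,t}}$. By induction,
$$\E\Big[\sqrt{p_{i,1}/p_{i,T+1}}\;\exp\sum_ta_{i,t}\Big]\le1\;.$$
The square root is at least $N^{-1/2}$. Let $\widehat R_T=\sum_tq_t\cdot l_t-\min_i\sum_tl_{i,t}$. Summing over $i$, we obtain
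\begin{equation}\label{eq:mgf}
\E\exp\big((\widehat R_T-2\varepsilon T)/\gamma\big)\le N^{3/2}\;.
\end{equation}
By Jensen's inequality, $\E R_T=\E\widehat R_T\le2\gamma\log(2n)+\frac32\gamma\log N$. For $w=\sigma$ we have $n=T$ and $T\beta=B_T(\sigma)+\sigma\sqrt T$.
\end{proof}

The choice $w=1$ lets us plug in an ordinary bandit bound. Up to a shift, a window of width $1$ lies in $[0,3]^N$, and $T\beta\le\sigma^2B_n(1)+\sigma\sqrt T$. In effect, each round with slack $\sigma$ counts as $1/\sigma^2$ bandit rounds.

\begin{corollary}[black-box bound]
Let $n=\lceil T/\sigma^2\rceil$. If some bandit algorithm has expected regret at most $b$ over $n$ rounds for losses in $\cF\cap[0,3]^N$, then
$$V_T(\sigma)\le C\big(F_T+\sigma^2b+1+\sigma\sqrt T\big)\log(NT/\sigma)\;.$$
\end{corollary}

\section{Special Loss Classes}\label{sec:special}
Let $\cK\subseteq\{x\in\RR^d:\|x\|\le1/2\}$ be compact and convex. An oblivious adversary picks convex $1$-Lipschitz functions $l_t$ on $\cK$, and arbitrary functions $\lb_t$ with $\lb_t\le l_t\le\lb_t+\sigma$. After playing $x_t\in\cK$, the learner sees $l_t(x_t)$ and the function $\lb_t$. Regret is measured against the best point of $\cK$.

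\begin{theorem}\label{thm:convex}
In this setting the following hold.
\begin{enumerate}
\item[(i)] Some learner has $\E R_T=O\big(\sqrt T+\sigma d^{3/2}\sqrt T\log^3(2dT)\big)$.
\item[(ii)] If every $e^{-\alpha l_t}$ is concave, for a known $0<\alpha\le1$, then some learner has
$$\E R_T=O\Big(\frac d\alpha\log(2dT)+\sigma d^{3/2}\sqrt T\log^3(2dT)\Big)\;.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta=(2dT)^{-3}$ and $L=\log(1/\delta)$. The experts are the points of a $\delta$-net $\cX\subseteq\cK$ with $\log N=O(dL)$. Restricting the comparator to $\cX$ costs at most $T\delta\le1$. In both parts, the admissible functions restricted to $\cX$ form a convex loss class. For (ii), this is because a weighted geometric mean of positive concave functions is concave.

We use the finite feedback of Section~\ref{sec:main}, so there are finitely many deterministic learners. By the minimax theorem, it suffices to bound the Bayesian regret under each finitely supported prior on the adversary's sequences.

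Let $x^*$ be the best net point in hindsight. Fix a round $t$ and condition on the observations so far. Let $p$ be the posterior of $x^*$. Let $M_x$ be the model formed by the law $\mu_x$ of $\lb_t$ given $x^*=x$, and the means $l_x^\lb$ of $l_t$ given $x^*=x$ and $\lb_t=\lb$. Let $\bar M$ be their $p$-mixture, and define $f_x,f'_x,\bar f$ by \eqref{eq:means}. For the distribution $q$ that we play, put
$$\rho_t=\sum_xp_x\big(q\cdot f_x-f_x(x)\big)\;,\qquad H_t^2=\sum_xp_xh_q^2(M_x,\bar M)\;.$$
The Bayesian regret is $\E\sum_t\rho_t$. Also, $2H_t^2$ is at most the conditional mutual information between $x^*$ and the observation on round $t$. By the chain rule,
\begin{equation}\label{eq:info}
\E\sum_tH_t^2\le\tfrac12\log N\;,\qquad\E\sum_tH_t\le\sqrt{T\log N}\;.
\end{equation}
Let $q^\circ$ be the distribution that Lemma~\ref{lem:explore} in the appendix gives for the functions $f'_x$ and $\bar f$. If we play $q^\circ$, then by Lemma~\ref{lem:reweight},
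\begin{equation}\label{eq:S}
\sum_xp_x\,r(f'_x,q^\circ)\le S_t:=C/T+C\sigma dL^{5/2}H_t\;.
\end{equation}
By \eqref{eq:info}, $\E\sum_tS_t=O(1+\sigma d^{3/2}L^3\sqrt T)$.

\medskip\noindent\textit{Part (i).}
For each $\lb\in\Lambda$, fix a convex $1$-Lipschitz function $g^\lb$ on $\RR^d$ whose restriction to $\cX$ lies in $W(\lb,2\sigma)$. Then $|l_x^\lb-g^\lb|\le2\sigma$ on $\cX$. Let $m_t=\sum_xp_xx$, let $\nabla^\lb$ be a subgradient of $g^\lb$ at $m_t$, and let
$$b^\lb(x)=g^\lb(x)-g^\lb(m_t)-\nabla^\lb\cdot(x-m_t)\in[0,2]\;.$$
Define
$$U_t=\sum_{x,\lb}p_x\mu_x(\lb)\,\nabla^\lb\cdot(m_t-x)\;,\quad D=\sum_{x,\lb}p_x\mu_x(\lb)b^\lb(x)\;,\quad D'=\sum_{x,\lb}p_x\bar\mu(\lb)b^\lb(x)\;.$$

If $D\ge4\sigma$, we play the net point nearest to $m_t$. Replacing $l_x^\lb$ by $g^\lb$ shows that
$$\rho_t\le U_t-D+4\sigma+\delta\le U_t+\delta\;.$$

If $D<4\sigma$, we play $q^\circ$. The triangle inequality in $L_2$ gives $\sqrt{D'}\le\sqrt D+2H_t$, so $D'-D\le8\sqrt\sigma H_t+4H_t^2$. By \eqref{eq:S},
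$$\rho_t\le S_t+\sum_{x,\lb}p_x\big(\mu_x(\lb)-\bar\mu(\lb)\big)\big(q^\circ\cdot l_x^\lb-l_x^\lb(x)\big)\;.$$
Replacing $l_x^\lb$ by $g^\lb$ changes the sum by at most $4\sigma\sum_xp_x\|\mu_x-\bar\mu\|_1\le12\sigma H_t$. After the replacement, terms that depend only on $\lb$ cancel, since $\sum_xp_x\mu_x=\bar\mu$. The linear term has mean zero under $p_x\bar\mu(\lb)$. What remains is $U_t+D'-D$.

Thus, in both cases,
$$\rho_t\le U_t+\delta+S_t+20\sqrt\sigma H_t+4H_t^2\;.$$
The subgradient $\nabla^{\lb_t}$ is known at the end of round $t$, so $\E U_t=\E[\nabla^{\lb_t}\cdot(m_t-m_{t+1})]$. The sequence $m_t$ is a martingale in a ball of radius $1/2$, and hence
$$\E\sum_tU_t\le\Big(T\,\E\sum_t\|m_{t+1}-m_t\|^2\Big)^{1/2}\le\tfrac12\sqrt T\;.$$
Together with \eqref{eq:info}, this gives
$$\E R_T\le\tfrac12\sqrt T+O\big(\sigma d^{3/2}L^3\sqrt T+\sqrt{\sigma dLT}+dL\big)\;.$$
A hybrid term has appeared, but it is dominated: $\sqrt{\sigma dLT}\le\sqrt T+\sigma dL\sqrt T$. This proves (i) when $dL\le\sqrt T$. Otherwise, run online gradient descent \citep{Z03} on the functions $g^{\lb_t}$ and round its points to $\cX$. The regret is at most $\sqrt T+(4\sigma+2\delta)T$, and in this case $\sigma T\le\sigma dL\sqrt T$.

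\medskip\noindent\textit{Part (ii).}
We always play $q^\circ$, and we bound the quantity $J$ of Lemma~\ref{lem:reflect} directly. Let $x^\pm$ minimize $f^\pm$ on $\cX$, and let $x^0$ be their midpoint. For an $\alpha$-exp-concave $l$ we have $e^{-\alpha l(x^0)}\ge\frac12e^{-\alpha l(x^+)}+\frac12e^{-\alpha l(x^-)}$. For $u\in[0,1]$, the weighted AM--GM inequality then gives
$$l(x^0)-u\,l(x^+)-(1-u)\,l(x^-)\le\frac{u\log(2u)+(1-u)\log(2-2u)}\alpha\le\frac{(2u-1)^2}\alpha\;.$$
Apply this to each $l^\lb$ with $u=\mu^+(\lb)/(\mu^+(\lb)+\mu^-(\lb))$, and sum with weights $\mu^+(\lb)+\mu^-(\lb)$. Rounding $x^0$ to $\cX$ gives $J\le\chi/\alpha+2\delta$. Parts (i) and (ii) of Lemma~\ref{lem:reflect} and \eqref{eq:S} now yield
$$\rho_t\le\sum_xp_x\,r(f_x,q^\circ)\le2S_t+(24/\alpha+8)H_t^2+2\delta\;.$$
Summing over $t$ and using \eqref{eq:info} completes the proof.
\end{proof}

\section{Model Variants}\label{sec:variants}
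Since $\sigma$ is known, an upper bound with slack at most $\sigma$, or an approximation with error at most $\sigma/2$, becomes a valid lower bound after a shift. Our results therefore cover these forms of feedback as well.

The timing of the feedback does matter. Let $V_T^{\mathrm{early}}(\sigma)$ be the minimax regret when $\lb_t$ is shown before the choice, as in \citet{CBS}. Up to the logarithmic factor and the two small terms, the only cost of seeing it afterwards is the full-information regret.

\begin{corollary}[early lower bounds]
For every convex loss class,
$$B_T(\sigma)\le V_T^{\mathrm{early}}(\sigma)\le C\big(B_T(\sigma)+\sigma\sqrt T\big)\log(NT)\;,$$
and consequently $V_T(\sigma)\le C\big(F_T+V_T^{\mathrm{early}}(\sigma)+1+\sigma\sqrt T\big)\log(NT)$.
\end{corollary}
\begin{proof}
The first inequality holds because $\lb_t$ may be constant. For the second, run ExO.LB with $\Lambda$ replaced by $\{\lb_t\}$ on round $t$. Then $f'=f$, so Lemma~\ref{lem:reflect} is not needed and we may take $\gamma=C_0T\beta$. The last claim follows from Theorem~\ref{thm:main}.
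\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first show when the terms $1+\sigma\sqrt T$ in \eqref{eq:main} are redundant.

\begin{proposition}\label{prop:nondeg}
Suppose that $u,v\in\cF$ satisfy $r(u,j)+r(v,j)\ge a>0$ for every $j$. Then $F_T\ge a/2$ and $B_T(\sigma)\ge a\sigma\sqrt T/52$. Hence
$$\tfrac12\big(F_T+B_T(\sigma)\big)\le V_T(\sigma)\le\frac Ca\big(F_T+B_T(\sigma)\big)\log(NT)\;.$$
\end{proposition}
\begin{proof}
For $F_T$, play $u$ or $v$ at random on the first round, and $0$ afterwards. For $B_T(\sigma)$, shift $u$ and $v$ into $[0,1]^N$ and let $\theta=\sigma/(13\sqrt T)$. Play either $\theta u+\xi_t\one$ or $\theta v+\xi_t\one$ throughout, with the noise of (H2) for $w=\sigma$. These losses lie in $W(0,\sigma)$. By (H1), the two transcripts have $h^2\le20/169<1/8$, so their total variation distance is at most $1/2$. The two expected regrets thus sum to at least $T\theta a/2$.
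\end{proof}

For example, $a=1$ whenever $\cF$ contains both $u$ and $-u$ for some $u$ of range $1$.

We turn to Theorem~\ref{thm:convex}(i), with $\cK$ the ball of radius $1/2$. Its first term is necessary even with full information. For the second, \citet{RH} prove the following for $d\ge C$ and $T\ge Cd^{10/3}$: every learner that observes values with standard Gaussian noise has expected regret at least $cd^{4/3}\sqrt T$ on some fixed convex $1$-Lipschitz function on the unit ball.

A learner for our game with regret $V$ gives a learner for theirs. Rescale the ball, query the origin once to obtain $y_0$, and then report each observed value $y_t$ as $\theta(y_t-y_0)$, with lower bound $-\sigma/2$ and $\theta=c\sigma/\sqrt{\log(2T)}$. With probability at least $1-1/T$, all noise values are $O(\sqrt{\log(2T)})$ and the resulting sequence is legal. The regret in their game is therefore at most $V/\theta+O(1)$, so in this range
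$$V=\Omega\Big(\sqrt T+\sigma d^{4/3}\sqrt{T/\log T}\Big)\;.$$
Up to logarithms, the largest slack that permits $O(\sqrt T)$ regret thus lies between $d^{-3/2}$ and $d^{-4/3}$.

Finally, the two kinds of feedback can interact when the class is not convex.

\begin{proposition}\label{prop:nonconvex}
Let $\sigma=1/4$. For every $T$ there is a non-convex loss class with $N=O(T^2)$ such that $F_T+B_T(\sigma)=O(T^{2/3}\log(2T))$ and $V_T(\sigma)\ge T/8$.
\end{proposition}
\begin{proof}
Let $m$ be a power of two with $8T\le m<16T$. Let $c_1,\dots,c_{m-1}\in\{\pm1\}^m$ be rows of a Hadamard matrix, orthogonal to each other and to $\one$. There are $m-1$ \textit{target} experts, and $m$ \textit{blocks} of $m$ further experts each. The vector $f^{i,b}$ equals $0$ on target $i$ and $\sigma$ on the other targets. It equals $\frac12+\frac\sigma2c_i(k)$ on the $k$th expert of block $b$, and $1$ on the other blocks. The class consists of all shifts of these vectors and of $0$. Hedge gives $F_T=O(\sqrt{T\log N})$ \citep{CBL}.

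Two vectors in one window of width $\sigma$ have a difference of range at most $2\sigma$. So a window contains either only constant vectors, or only vectors with the same known $b$. In the latter case $l_t=f^{i_t,b}+\xi_t\one$, and after a known shift, $\xi_t\in[0,\sigma]$.

With probability $\rho=T^{-1/3}$, the learner plays a uniformly random expert $k$ of block $b$, and credits each target $i$ with the gain $2c_i(k)(l_{k,t}-\frac12)/(\sigma\rho)$. Otherwise, it plays a target drawn by Hedge and credits zero gains. These gains have mean $\mathbb I\{i=i_t\}$, magnitude at most $3/\rho$, and second moment at most $9/\rho$. With learning rate $\eta=T^{-2/3}/3$, the regret is at most
$$\rho T+\sigma\big(\eta^{-1}\log m+9\eta T/\rho\big)=O\big(T^{2/3}\log(2T)\big)\;.$$

For $V_T(\sigma)$, draw one target $i$ and independent blocks $b_t$, all uniformly, and let $l_t=f^{i,b_t}$. Let $\lb_t$ be $0$ on the targets, $\frac{1-\sigma}2$ on block $b_t$, and $1$ elsewhere. Until the learner plays target $i$ or an expert of the current block $b_t$, its observations agree with those of a run that does not depend on $i$. Such a play therefore occurs with probability at most $T/(m-1)+T/m<1/2$. If it never occurs, the regret is at least $\sigma T$, and the regret is never negative.
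\end{proof}

\section{High-Probability Regret Bounds}\label{sec:hp}
ExO.LB needs no extra bias to control its tails. Applying Markov's inequality to \eqref{eq:mgf}, and the Azuma--Hoeffding inequality to $R_T-\widehat R_T$, gives the following.

\begin{corollary}
Let $w=\sigma$ and $0<\delta<1$. Against any adaptive adversary, with probability at least $1-\delta$, ExO.LB satisfies
$$\widehat R_T\le C\big(F_T+B_T(\sigma)+1+\sigma\sqrt T\big)\log\frac{NT}\delta\qquad\text{and}\qquad R_T\le\widehat R_T+\sqrt{\frac T2\log\frac2\delta}\;.$$
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
For nondegenerate convex classes, the minimax regret with lower-bounded loss feedback is determined, up to one logarithmic factor, by a full-information problem and a bandit problem that can be studied separately.

Several questions remain. We assume a known uniform bound on the slack, whereas Exp3.LB needs only a bound on a sum of squares. Our learners are not computationally efficient, and those of Theorem~\ref{thm:convex} are obtained by duality. We also do not know whether the factor $\log(NT)$ in \eqref{eq:main} is ever necessary. The gap between $d^{4/3}$ and $d^{3/2}$ is inherited from ordinary bandit convex optimization.

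\appendix
\section*{Appendix A. Additional Claims}
The following lemma uses the kernel and Gaussian core of \citet{BEL}, together with outlier removal in the style of \citet{DV}. As in Section~\ref{sec:special}, $\cX$ is a $\delta$-net of $\cK$, with $\delta\le1/8$ and $L=\log(1/\delta)$.

\begin{lemma}\label{lem:explore}
Let $\bar f$ and finitely many $f_i$ be convex and $1$-Lipschitz on $\cK$, and let $p$ be a distribution on the indices. There is a distribution $q$ on $\cX$ such that
$$\sum_ip_i\,r(f_i,q)\le Cd^2L^2\delta+CdL^{5/2}\Big(\sum_ip_i\|f_i-\bar f\|_q^2\Big)^{1/2}\;.$$
\end{lemma}
\begin{proof}
Extend each function to a convex $1$-Lipschitz function on $\RR^d$ by $f(x)=\min_{y\in\cK}\{f(y)+\|x-y\|\}$. Let $x_i$ minimize $f_i$ on $\cX$, and discard indices with $p_i=0$. Let $\tau=5dL$ and $\kappa=c/(\tau L)$, for a small constant $c$.

\medskip\noindent\textit{Step 1: removing outliers.}
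Minimize
$$\log\det\Big(I+\delta^{-2}\sum_i\nu_i(x_i-m)(x_i-m)^\top\Big)+\tau\Big(1-\sum_i\nu_i\Big)$$
over $m\in\cK$ and $0\le\nu_i\le p_i$. At $\nu=p$ the value is at most $d\log(1+\delta^{-2})\le\tau/2$, so every minimizer has $\sum_i\nu_i\ge1/2$. The objective is concave in $\nu$, so we may take $\nu$ to be the restriction of $p$ to a set $A$. We may then take $m$ to be the mean of $x_i$ given $i\in A$. Let $\Sigma$ be the corresponding covariance. The partial derivative in $\nu_i$ is nonpositive for $i\in A$, and $p(A)\le1$, so
\begin{equation}\label{eq:outlier}
(x_i-m)^\top(\Sigma+\delta^2I)^{-1}(x_i-m)\le\tau\qquad(i\in A)\;.
\end{equation}
Repeat this on the remaining indices. We get $O(L)$ disjoint sets that satisfy \eqref{eq:outlier}, each with its own $m$ and $\Sigma$, and the remaining mass is at most $\delta$.

In Steps 2--5 we fix one such set $A$. Let $i\sim p(\cdot\mid A)$ and $X=x_i$. Independently, let $Y\sim\mathcal N(m,S)$ with $S=\frac\kappa4(\Sigma+\delta^2I)$, and let $Y_u=(1-u)Y+uX$ for $0\le u\le\kappa$.

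\medskip\noindent\textit{Step 2: likelihood ratios.}
Let $\omega_u$ be the density of $Y_u$ given $X$, relative to the law of $Y$, evaluated at $Y$. With $Z=S^{-1/2}(Y-m)$ and $b=uS^{-1/2}(X-m)$,
$$\log\omega_u=-d\log(1-u)+\frac{\|Z\|^2}2-\frac{\|Z-b\|^2}{2(1-u)^2}\ge-2\kappa\|Z\|^2-2|Z\cdot b|-\|b\|^2\;.$$
By \eqref{eq:outlier}, $\|b\|^2\le4c/L$. By Gaussian tail bounds, $\|Z\|^2\le2d+12L$ and $|Z\cdot b|\le\|b\|\sqrt{8L}$, except with probability $3\delta^4$. For small $c$ we conclude that $\Pr(\omega_u<1/2)\le3\delta^4$. Also, with $a=(1-u)^2$, a Gaussian integral gives
$$\E[\omega_u^2\mid X]=\big(a(2-a)\big)^{-d/2}e^{\|b\|^2/(2-a)}\le2\;,$$
because $a(2-a)\ge1-4\kappa^2$.

\medskip\noindent\textit{Step 3: $\E\bar f(Y)\le\E\bar f(Y_\kappa)+Cd\delta$.}
Let $\psi$ be the convolution of $\bar f$ with $\mathcal N(0,\delta^2I)$. Then $|\psi-\bar f|\le\delta\sqrt d$ and $0\preceq\nabla^2\psi\preceq I/\delta$. Let $G=\E\nabla^2\psi(Y)$ and $\varphi(u)=\E\psi(Y_u)$. Gaussian integration by parts gives
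$$\varphi'(0)=-\tr(SG)\ge-\frac\kappa4\tr(\Sigma G)-d\delta\;.$$
Let $\Theta=(X-Y)^\top\nabla^2\psi(Y)(X-Y)\ge0$. Then $\E\Theta\ge\tr(\Sigma G)$, and $\E\Theta^2\le C/\delta^2$ because $\tr S\le1$. Since $X-Y=(X-Y_u)/(1-u)$, Step 2 gives
$$\varphi''(u)=\frac{\E[\omega_u\Theta]}{(1-u)^2}\ge\frac12\E\Theta-\sqrt{3\delta^4\,\E\Theta^2}\ge\frac12\tr(\Sigma G)-C\delta\;.$$
In Taylor's formula for $\varphi(\kappa)-\varphi(0)$ the two trace terms cancel, which proves the claim.

\medskip\noindent\textit{Step 4: $Y$ is close to $\cK$.}
Let $\zeta=(\Sigma+\delta^2I)^{-1}(Y-m)$ and $\eta=1+\zeta\cdot(X-m)$. Then $\E[\eta\mid Y]=1$ and $\E[\eta X\mid Y]=Y-\delta^2\zeta$. The point $\E[\eta_+X\mid Y]/\E[\eta_+\mid Y]$ belongs to $\cK$, and it lies within distance $\E[\eta_-\mid Y]$ of $Y-\delta^2\zeta$.

Given $X$, the variable $\eta$ is Gaussian with mean $1$ and variance at most $\kappa\tau/4=c/(4L)$, so $\E\eta_-^2\le\delta^2$. In addition, $\E\|\delta^2\zeta\|^2\le d\delta^2$. Thus the net point $\widehat Y$ nearest to $Y$ satisfies $\E\|Y-\widehat Y\|^2\le Cd\delta^2$. Let $q_A$ be the law of $\widehat Y$.

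\medskip\noindent\textit{Step 5: the bound for one set.}
By convexity, $f_i(Y_\kappa)\le(1-\kappa)f_i(Y)+\kappa f_i(X)$. This and Step 3 give, respectively,
$$\kappa\,\E f_i(X)\ge\E[(\omega_\kappa-1+\kappa)f_i(Y)]\;,\qquad\kappa\,\E\bar f(Y)\le\E[(\omega_\kappa-1+\kappa)\bar f(Y)]+Cd\delta\;.$$
By Step 2, $\E(\omega_\kappa-1+\kappa)^2\le2$. Subtract the two inequalities, apply Cauchy--Schwarz, and replace $Y$ by $\widehat Y$. With $v_A=\E\|f_i-\bar f\|_{q_A}^2$, we obtain
$$q_A\cdot\bar f-\E f_i(x_i)\le\frac C\kappa\big(\sqrt{v_A}+d\delta\big)\;.$$

\medskip\noindent\textit{Step 6: mixing.}
Let $q$ give weight $p(A)$ to each $q_A$, and place the remaining mass anywhere. Then $v:=\sum_ip_i\|f_i-\bar f\|_q^2\ge\sum_Ap(A)^2v_A$. There are $O(L)$ sets, so $\sum_Ap(A)\sqrt{v_A}\le C\sqrt{Lv}$.

The leftover indices contribute at most $\delta$ to $\sum_ip_ir(f_i,q)$. For the others, replacing $q\cdot f_i$ by $q\cdot\bar f$ costs at most $\sqrt v$ in total. Moreover, $\sum_Ap(A)(q-q_A)\cdot\bar f\le\delta$. Therefore
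$$\sum_ip_i\,r(f_i,q)\le2\delta+\sqrt v+\frac C\kappa\big(\sqrt{Lv}+d\delta\big)\;,$$
and $1/\kappa=O(dL^2)$ completes the proof.
\end{proof}

\end{document}
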